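# Random Assignment in Place of Cramér's Condition: Higher Order Inference in Batched Bandits with Discrete Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic expansions for the batched OLS statistic are known under Cramér's condition, which excludes binary and count rewards. We ask whether the coin flips that assign the arms can replace that condition. For two arms and clipping level $\varepsilon$, the answer depends on whether the odds $(1-\varepsilon)/\varepsilon$ are the square of a rational number. If they are, as for $\varepsilon=0.1$ and $0.2$, the expansion fails at its first term for some noise laws, whatever the number of batches. We identify these laws and compute the missing term. For every other rational $\varepsilon$ and a fixed nonzero margin between the arms, the expansion of any prescribed order is valid for every noise law with enough moments, once there are enough batches. Two batches of size $n$ already give the second-order formula an error of at most $n^{-3/2+o(1)}$. When accuracy is required uniformly in the margin, the worst-case error exponent under $\varepsilon$-greedy sampling is exactly one.

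## 1 Introduction

The batched OLS statistic of Zhang, Janson and Murphy [14] is asymptotically normal under adaptive sampling. The paper [1] refines this limit by inserting an Edgeworth measure for each batch into a backward recursion, and Park and Yoshida [10] develop the scheme at length. The theorem in [1] assumes Cramér's condition on the noise and leaves lattice noise open.

Earlier work avoids Cramér's condition in two ways. The first uses incommensurable weights. Decrouez and Hall [4], the closest work to ours, show that Esseen's lattice correction [5] becomes negligible for a sum of independent means when a ratio of sample sizes approaches an irrational number. Their best remainder is $n^{-1+o(1)}$; see also Götze and van Zwet [6]. The second way uses additional randomness, such as generic continuous weights [9, 2] or the edge noise of a random network [15]. Cauvin [3] treats Bernoulli weights, but keeps a Cramér-type condition on the summands.

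These results leave two features of a bandit experiment untreated:

1. **Random counts.** Batched OLS normalizes by the realized arm counts. These are themselves lattice variables, but they enter through square roots and may smooth the statistic.
2. **Adaptivity.** The weights in each batch depend on earlier rewards, possibly discontinuously.

How much smoothing does the experiment supply by itself? The following consequence of our results shows that the answer is arithmetic.

**Example 1.** *Run two batches of $\varepsilon$-greedy on two identical arms with fair binary rewards. For $\varepsilon=0.1$, the expansion of every order has error of exact order $n^{-1/2}$. For $\varepsilon=0.05$, the second-order expansion has error at most $n^{-3/2+o(1)}$. If $\varepsilon=0.05$ but the counts are fixed at their conditional expectations, no continuous approximation has error $o(n^{-1})$.*

The mechanism is that the two arm weights in a batch have a constant product. The frequencies at which a batch fails to smooth therefore lie, after scaling, near square roots of integers. Counting these frequencies takes us past $n^{-1}$, and eventually past every power of $n$.

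Section 2 describes the model, Section 3 states the results, Section 4 gives examples, and Section 5 lists open problems. Appendix A contains the proofs.

Two limits of scope should be noted. (i) We treat two arms, equal batch sizes and a known variance, with a common noise law as in [1]. (ii) The number of batches is fixed as $n\to\infty$.

## 2 Setup

### 2.1 The Batched Experiment

There are $S\ge2$ batches of size $n$. A pull of arm $k\in\{1,2\}$ returns $\beta_k+\xi$. The noises are i.i.d. with mean $0$, variance $1$ and characteristic function $f$. The margin is $\Delta=\beta_1-\beta_2$.

Fix $\varepsilon\in(0,1/2)$. In batch $s$, each individual independently receives arm 1 with probability $p_s$. Let $N_s$ be the number who do. The assignment is redrawn until $N_s/n\in[\varepsilon/2,1-\varepsilon/2]$. This plays the role of the truncation in [1], and a redraw has exponentially small probability.

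Let $X_s,Y_s$ be the sums of the noises on the two arms, and put
$$Z_s=\Big(\frac{X_s}{\sqrt{N_s}},\frac{Y_s}{\sqrt{n-N_s}}\Big),\qquad r(p)=\sqrt{\frac{1-p}{p}},\qquad r_s=r(N_s/n).$$
The batched OLS statistic, centered at the true margin, is $U/\sqrt S$, where
$$U=\sum_{s=1}^S T_s,\qquad T_s=\sqrt{\frac{N_s(n-N_s)}{n}}\Big(\frac{X_s}{N_s}-\frac{Y_s}{n-N_s}\Big)=\frac{r_sX_s-Y_s/r_s}{\sqrt n}.$$

The policy is $p_1=1/2$ and $p_{s+1}=g(D_s)$. Here, with all sums over $k\le s$,
$$D_s=\frac{\Delta+\sum X_k/\sum N_k-\sum Y_k/\sum(n-N_k)}{\{1/\sum N_k+1/\sum(n-N_k)\}^{1/2}}.$$
We consider two choices of $g$:

- *$\varepsilon$-greedy:* $g(x)=\varepsilon+(1-2\varepsilon)1_{\{x\ge0\}}$.
- *Clipped Thompson sampling:* $g(x)=\min\{1-\varepsilon,\max\{\varepsilon,\Phi(x)\}\}$.

### 2.2 The Backward Expansion

Given $N_s$, multiply the Edgeworth densities of the two coordinates of $Z_s$ and keep the terms through order $n^{-m/2}$. Substitute this signed measure for the conditional law of $Z_s$ in every batch, keeping the policy and the law of the counts exact. This is the scheme of [1], whose order parameter is $m+2$.

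Let $F_{n,m}$ be the resulting approximation to the distribution function $F_n$ of $U$, and let
$$\mathcal E_{n,m}=\sup_x|F_n(x)-F_{n,m}(x)|.$$
Whenever $\mathcal E_{n,m}$ appears, we assume $m\ge1$ and $E|\xi|^{m+3}<\infty$. We assume no smoothness of the noise law.

Suppose $\sqrt n\Delta\to d\in[-\infty,\infty]$. The *limit experiment* is obtained by setting $N_s=np_s$ and $\Delta=d/\sqrt n$ above, and taking the $Z_s$ to be independent $N(0,I_2)$ vectors. It does not depend on $n$. Its variables carry a superscript $\circ$.

Call $\xi$ *arithmetic* if $\xi\in h\mathbb Z$ almost surely for some $h>0$. A standardized Bernoulli variable is arithmetic exactly when its success probability is rational. Say that $\varepsilon$ has *square odds* if $r(\varepsilon)$ is rational.

## 3 Main Results: Asymptotic Expansion without Cramér's Condition

We first determine the term of order $n^{-1/2}$. Define
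$$\Lambda(p)=\{\theta:\ f(\theta r(p))=f(-\theta/r(p)),\ |f(\theta r(p))|=1\},\qquad \omega_p(\theta)=f(\theta r(p)),$$
$$w_\theta(p,z)=1_{\{\theta\in\Lambda(p)\}}\exp\Big\{-\frac{\theta^2}{8}\Big(\frac{z_1}{\sqrt p}+\frac{z_2}{\sqrt{1-p}}\Big)^2\Big\}.$$
Each $\Lambda(p)$ is a discrete subgroup of $\mathbb R$, and $\Lambda(p)=\Lambda(1-p)$. For $\theta\neq0$, let $h_{n,\theta}$ be the continuous density of the complex measure
$$E\Big[\prod_{s=1}^S\omega_{p_s^\circ}(\theta)^n\,w_\theta(p_s^\circ,Z_s^\circ);\ U^\circ\in dx\Big].$$

**Theorem 1.** *Suppose $E\xi^4<\infty$ and $\sqrt n\Delta\to d\in[-\infty,\infty]$. Under either policy, uniformly in $x$,*
$$F_n(x)=F_{n,1}(x)+\frac{J_n(x)}{\sqrt n}+o(n^{-1/2}),\qquad J_n(x)=\sum_{\substack{\theta\in\Lambda(1/2)\cap\Lambda(\varepsilon)\\ \theta\ne0}}\frac{i}{\theta}\,e^{-i\theta\sqrt n\,x}\,h_{n,\theta}(x).$$
*The series converges absolutely, uniformly in $n$ and $x$.*

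Unlike Esseen's sawtooth, $J_n$ is continuous. The damping factors $w_\theta$ come from the randomness of the counts.

**Corollary 1.** *If $\varepsilon$ has square odds and $\xi$ is arithmetic, then $\mathcal E_{n,m}\asymp n^{-1/2}$ for every $m$ and $S$. Otherwise $\mathcal E_{n,1}=o(n^{-1/2})$. Both statements hold uniformly in $\Delta$.*

Our main theorem shows that, away from square odds, the smoothing continues to all orders.

**Theorem 2.** *Let $\varepsilon$ be rational without square odds. Assume either that*

(a) *$\Delta\ne0$ is fixed, under either policy, or that*

(b) *$\xi$ is symmetric and the policy is $\varepsilon$-greedy, with $\Delta$ arbitrary.*

*Then, for every $S\ge2$,*
$$\mathcal E_{n,m}\le Cn^{-(m+1)/2}+n^{-2+1/S+o(1)}.$$
*If in addition $S\ge m^3/2$, then $\mathcal E_{n,m}=O(n^{-(m+1)/2})$.*

**Remark 1.** The rate $n^{-(m+1)/2}$ is the classical one for smooth noise. The second-order formula attains it up to a factor $n^{o(1)}$ with two batches, and exactly with three.

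When the margin is small and the noise is skewed, the jump of the policy limits the smoothing, however many batches there are.

**Theorem 3.** *Let $\varepsilon$ be rational without square odds, let the policy be $\varepsilon$-greedy, and let $S\ge2$.*

(i) *For every noise law with $E\xi^4<\infty$, we have $\sup_\Delta\mathcal E_{n,1}\le n^{-1+o(1)}$.*

(ii) *Let $q$ be the denominator of $\varepsilon$ in lowest terms, and let $\xi$ be a standardized Bernoulli$(1/q)$ variable. Then $\limsup_n n\sup_\Delta\mathcal E_{n,m}>0$ for every $m$.*

## 4 Examples

**Clipping levels.** The levels $0.1$ and $0.2$, used in the simulations of [1] and [10], have odds $3^2$ and $2^2$. The levels $0.05$, $0.15$ and $0.25$ do not have square odds. The simulations in [1] use continuous noise, so they are unaffected.

**Size of the missing term.** In Example 1 with $\varepsilon=0.1$, we have $\Lambda(1/2)\cap\Lambda(\varepsilon)=3\pi\mathbb Z$. Gaussian integration gives
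$$|h_{n,\theta}|\le\{2\pi(1+\theta^2)(1+\theta^2/0.36)\}^{-1/2},$$
so $|J_n|<10^{-3}$. Even when random assignment cannot remove the lattice term, it can make the coefficient small.

**Random counts are necessary.** Take $\xi=\pm1$ and $\varepsilon$-greedy sampling, with $(1-\varepsilon)/\varepsilon=j/j'$. If $N_s=np_s$ exactly, then $\sqrt nU=A+A'/\sqrt{jj'}$ for integers $A,A'=O_P(\sqrt n)$. Hence $U$ has an atom of mass at least $c/n$, for every $S$. The same happens with random counts if $r_s$ is replaced by $r(p_s)$. Thus Theorem 2 is false for the linearization of $U$.

**The number of batches must grow with the order.** For $\xi=\pm1$ and even $n$, all the $X_s$ and $Y_s$ vanish with probability at least $cn^{-S}$. Therefore $\mathcal E_{n,m}\ge cn^{-S}/2$.

## 5 Discussion

A rational clipping level without square odds lets one use the formula of [1] for discrete noise, to the orders given above, without changing the statistic or adding noise.

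Under the assumptions of Theorem 2, the number of batches needed for the classical rate at order $m\ge2$ lies between $(m+1)/2$ and $\lceil m^3/2\rceil$. We do not know its true growth. Studentized statistics, and higher orders for Thompson sampling near zero margin, also remain open.

## A Proofs

Constants $c,C>0$ do not depend on $n$, which is taken large. We write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $A\lessapprox B$ for $A\le n^{o(1)}B$. The set $\mathcal L=\{x:|f(x)|=1\}$ is a discrete subgroup of $\mathbb R$, so any two of its nonzero elements have a rational ratio.

### A.1 Preliminaries

Let $\chi$ and $\chi_m$ be the Fourier–Stieltjes transforms of $F_n$ and $F_{n,m}$. For one batch with count $N$ and $r=r(N/n)$, the characteristic function of $T$ is
$$\varphi(t|N)=f(tr/\sqrt n)^N f(-t/(r\sqrt n))^{n-N}.$$
Let $\psi_m(t|N)$ be its Edgeworth counterpart. Apply the classical expansion of characteristic functions [11, Ch. VI] to each factor. For a small $\eta>0$, uniformly in admissible $N$, this gives
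$$|\varphi-\psi_m|\le Cn^{-(m+1)/2}|t|e^{-ct^2}\quad(|t|\le\eta\sqrt n),\qquad |\psi_m|\le Ce^{-ct^2}\quad(t\in\mathbb R).\tag{1}$$
The Edgeworth measures have bounded total variation. Integrating out the last batch therefore gives $|\chi_m(t)|\le Ce^{-ct^2}$. In particular, $F_{n,m}$ has uniformly bounded first and second derivatives.

We use Esseen's inequality [11, Ch. V]. If $G$ is differentiable and of bounded variation, with limits $0$ and $1$ and transform $\widehat G$, then
$$\sup|F_n-G|\le C\int_{-L}^{L}\frac{|\chi(t)-\widehat G(t)|}{|t|}\,dt+\frac{C\sup|G'|}{L}.\tag{2}$$

Call $x\in[-\infty,\infty]$ *regular* if $g$ is constant near $x$, or if $g$ is continuous at $x$ and $g(x)$ is irrational. Only countably many points are not regular. For finite $d$, the variable $D_s^\circ$ is conditionally nondegenerate normal. For infinite $d$, it equals $d$. Thus $D_s^\circ$ is almost surely regular. By the central limit theorem and induction, the history $(N_s/n,Z_s)_{s\le S}$ converges in law to $(p_s^\circ,Z_s^\circ)_{s\le S}$.

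For $\varepsilon$-greedy we also use a decomposition over policy paths $\mathbf p\in\{1/2\}\times\{\varepsilon,1-\varepsilon\}^{S-1}$. Let $E^{\mathbf p}$ refer to independent batches with these fixed probabilities. Then, for bounded functions $H$ of the history,
$$E[H]=\sum_{\mathbf p}E^{\mathbf p}[H1_{A_{\mathbf p}}],\qquad A_{\mathbf p}=\{g(D_s)=p_{s+1}\text{ for all }s<S\}.\tag{3}$$
When all other variables are fixed, $A_{\mathbf p}$ restricts any one of the $X_s$ or $Y_s$ to an interval.

**Lemma 1.** *Under the assumptions of Theorem 1,*
$$\int_{|t|\le\eta\sqrt n}|\chi(t)-\chi_1(t)|\frac{dt}{|t|}=o(n^{-1/2}).$$
*For $\varepsilon$-greedy the integral is $O(n^{-1})$, uniformly in $\Delta$.*

*Proof.* Put $U_s=T_1+\dots+T_s$. Telescoping gives
$$\chi(t)-e^{-St^2/2}=\sum_s e^{-(S-s)t^2/2}\,E\big[e^{itU_{s-1}}\{\varphi(t|N_s)-e^{-t^2/2}\}\big].$$
The same identity holds for $\chi_1$ under the signed measure, with $\varphi$ replaced by
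$$\psi_1(t|N)=e^{-t^2/2}\Big\{1+\frac{(it)^3\gamma(N/n)}{6\sqrt n}\Big\},\qquad \gamma(p)=\frac{(1-2p)E\xi^3}{\sqrt{p(1-p)}}.$$
That signed measure is within $O(n^{-1/2})$ in total variation of the experiment with Gaussian noise, whose expectation we denote by $E_0$. By (1), for $|t|\le\eta\sqrt n$,
$$|\chi-\chi_1|\le C|t|e^{-ct^2}\Big(n^{-1}+n^{-1/2}\sum_s\big|(E-E_0)[e^{itU_{s-1}}\gamma(N_s/n)]\big|\Big).$$
Both experiments have the same weak limit, so dominated convergence proves the first claim.

For the second, apply (3), condition on the counts, and replace the $2S$ independent coordinates of $(Z_s)$ by normal variables one at a time. In each coordinate, the integrand is a bounded multiple of $e^{i\alpha z}1_I(z)$, where $|\alpha|\le|t|$ and $I$ is an interval. By the uniform and $L^1$ Berry–Esseen bounds, each replacement costs $O((1+|t|)/\sqrt n)$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

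**Lemma 2.** *Consider one batch whose assignment probability either equals $p$ for all large $n$ or converges to an irrational $p$. Let $G_n$ be uniformly bounded. Suppose that, for almost every $z$, we have $G_n(v_n,z_n)\to G(z)$ whenever $(v_n,z_n)\to(p,z)$. Then, for $\theta\ne0$,*
$$E\big[e^{i\theta\sqrt nT}G_n(N/n,Z)\big]=\omega_p(\theta)^nE[w_\theta(p,Z^\circ)G(Z^\circ)]+o(1).$$

*Proof.* For bounded continuous $\widetilde G$, the extended continuous mapping theorem gives
$$E|G_n(N/n,Z)-\widetilde G(Z)|\to E|G(Z^\circ)-\widetilde G(Z^\circ)|.$$
Trigonometric polynomials are dense in Gaussian $L^1$. It therefore suffices to treat $G_n(v,z)=e^{iu\cdot z}$. Write $r=r(p)$.

Suppose first that $|f(\theta r)f(-\theta/r)|<1$. Given $N$, the expectation is
$$f(\theta r+o_P(1))^Nf(-\theta/r+o_P(1))^{n-N},$$
which is bounded and tends to zero in probability. This case includes every irrational $p$, since $r^2$ is then irrational.

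Otherwise both factors have modulus one. Put $\zeta=f(\theta r)/f(-\theta/r)$ and $V=(N-np)/\sqrt{np(1-p)}$. Almost surely,
$$e^{i\theta(rX-Y/r)}=f(-\theta/r)^n\zeta^N.$$
Since $(\log r)'(p)=-1/\{2p(1-p)\}$, Taylor's formula gives
$$\sqrt nT=rX-Y/r-\frac V2\Big(\frac{Z^{(1)}}{\sqrt p}+\frac{Z^{(2)}}{\sqrt{1-p}}\Big)+o_P(1).$$
By the central limit theorem given $N$, the expectation equals $f(-\theta/r)^nE[\zeta^Nk(V)]+o(1)$, where
$$k(v)=E\exp\Big\{iu\cdot Z^\circ-\frac{i\theta v}{2}\Big(\frac{Z^{\circ(1)}}{\sqrt p}+\frac{Z^{\circ(2)}}{\sqrt{1-p}}\Big)\Big\}.$$
The function $k$ is bounded and Lipschitz, and the laws of $N$ and $N+1$ differ by $O(n^{-1/2})$ in total variation. Hence $(1-\zeta)E[\zeta^Nk(V)]\to0$, which settles the case $\zeta\ne1$. If $\zeta=1$, integrating over the standard normal limit of $V$ produces $w_\theta$. ∎

*Proof of Theorem 1.* Let $c_{n,\theta}(u)=\int e^{iux}h_{n,\theta}(x)\,dx$.

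**Step 1: the coefficients.** Almost surely, $p_S^\circ$ is irrational or belongs to $\{\varepsilon,1-\varepsilon\}$. So for $\theta\neq0$, the function $h_{n,\theta}$ vanishes unless $\theta\in\Lambda(1/2)\cap\Lambda(\varepsilon)$.

Given the past, $T_S^\circ$ is standard normal. Keeping only the weight of the first batch gives
$$|h_{n,\theta}|\le(2\pi)^{-1/2}E\,w_\theta(1/2,Z^\circ)\le(2\pi)^{-1/2}(1+\theta^2)^{-1/2}.\tag{4}$$
This proves absolute convergence of $J_n$. Integrating out the last batch with its weight shows that $h_{n,\theta}$ is a mixture, of total variation at most one, of Gaussian densities whose variances are bounded below in terms of $\theta$. Thus, for fixed $\theta$, the derivative $h_{n,\theta}'$ is bounded and integrable, and $|c_{n,\theta}(u)|\le e^{-c_\theta u^2}$, uniformly in $n$.

**Step 2: near a frequency $\theta\sqrt n$.** We claim that, for fixed $\theta\ne0$ and $u$,
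$$\chi(\theta\sqrt n+u)-c_{n,\theta}(u)\to0.\tag{5}$$
It suffices to work along subsequences on which $\omega_p(\theta)^n$ converges for $p=\varepsilon,1/2,1-\varepsilon$. Regard
$$E\big[e^{iuU}e^{i\theta\sqrt n(T_{s+1}+\dots+T_S)}\,\big|\,\text{first $s$ batches}\big]$$
as a function of the history $(N_k/n,Z_k)_{k\le s}$. We show by backward induction that it converges along every sequence of histories tending to a given limit history, for almost every limit history.

This is clear for $s=S$. At a regular value of $D_{s-1}^\circ$, the assignment probabilities of batch $s$ satisfy the hypothesis of Lemma 2. By Fubini's theorem and the induction hypothesis, so do the functions being integrated. Lemma 2 completes the step and contributes the factor $\omega^nw_\theta$. At $s=0$ we obtain (5).

**Step 3: the remaining frequencies.** Fix $K\ge2$. Let $\Theta$ be the finite set of $\theta$ with $0<|\theta|\le K$ and $\theta r(\varepsilon),\theta/r(\varepsilon)\in\mathcal L$. We may assume that $\eta<|\theta|$ for all such $\theta$. Put
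$$B_{n,M}=\{t:\eta\sqrt n\le|t|\le K\sqrt n,\ \operatorname{dist}(t,\sqrt n\,\Theta)>M\}.$$
We claim that
$$\lim_{M\to\infty}\limsup_n\int_{B_{n,M}}|\chi(t)|\,dt=0.\tag{6}$$
We have $|\chi(t)|\le E|\varphi(t|N_S)|$. On compact sets, $|f(x)|\le\exp\{-c\operatorname{dist}(x,\mathcal L)^2\}$. Hence $\int_{|t|\le K\sqrt n}|\varphi(t|N)|\,dt\le C_K$ for every admissible $N$. There are two cases.

- If $N/n$ tends to an irrational number, compactness shows that $|\varphi(t|N)|$ is exponentially small on $B_{n,M}$.
- If $N=np+v\sqrt n$ with $p\in\{\varepsilon,1-\varepsilon\}$, then for $|t|\le K\sqrt n$,
$$|\varphi(t|N)|\le\exp\big\{-c_K\big(\operatorname{dist}(t,\sqrt n(\Theta\cup\{0\}))-C_K|v|\big)_+^2\big\}.$$
Moreover, $v$ is tight when the assignment probability is $p$.

The variable $D_{S-1}$ converges in law to an almost surely regular limit. Skorokhod's representation and the reverse Fatou lemma now give (6).

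**Step 4: smoothing.** Let $J_{n,K}$ be the part of $J_n$ with $|\theta|\le K$, and let $G=F_{n,1}+n^{-1/2}J_{n,K}$. This function is real, because the terms for $\pm\theta$ are conjugate. Its transform is
$$\widehat G(t)=\chi_1(t)+\sum_{\theta\in\Theta}\frac{t}{\theta\sqrt n}\,c_{n,\theta}(t-\theta\sqrt n).$$
Apply (2) with $L=K\sqrt n$. By Lemma 1, (5), (6) and the Gaussian decay of $\chi_1$ and $c_{n,\theta}$, the integral is $o(n^{-1/2})$. By (4), we have $\sup|G'|\le C\log K+o(1)$ and $\sup|J_n-J_{n,K}|\le C/K$, with $C$ independent of $K$. Therefore
$$\limsup_n\sqrt n\,\sup|F_n-F_{n,1}-n^{-1/2}J_n|\le C(\log K)/K.$$
Let $K\to\infty$. ∎

*Proof of Corollary 1.* Every sequence of margins has a subsequence along which $\sqrt n\Delta$ converges in $[-\infty,\infty]$. It suffices to treat such sequences.

Suppose $0\ne\theta\in\Lambda(1/2)\cap\Lambda(\varepsilon)$. Then $f(\theta)=\pm1$, so $\xi$ is arithmetic. Also $\theta$ and $\theta r(\varepsilon)$ lie in $\mathcal L$, so $r(\varepsilon)$ is rational. If either property fails, it follows that $J_n=0$.

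Conversely, suppose $\xi\in h\mathbb Z$ and $r(\varepsilon)=a/b$. For $\theta=2\pi ab/h$, we have $f(\theta)=f(\theta r(\varepsilon))=f(\theta/r(\varepsilon))=1$. With positive probability, $p_s^\circ\in\{\varepsilon,1-\varepsilon\}$ for all $s\ge2$. By (5), $\chi(\theta\sqrt n)$ tends to a positive limit.

Take a smooth compactly supported cutoff $0\le\kappa\le1$ that equals one on a large interval. Since $U$ is tight and $F_{n,m}''$ is bounded,
$$\Big|\int e^{i\theta\sqrt nx}\kappa(x)\,d(F_n-F_{n,m})(x)\Big|\ge c.$$
Integration by parts bounds the left side by $C\sqrt n\,\mathcal E_{n,m}$. The matching upper bound follows from Theorem 1 and $F_{n,m}-F_{n,1}=O(n^{-1})$. ∎

### A.3 Counting the resonant frequencies

From now on, $\varepsilon$ is rational without square odds, and $\delta=(\log n)/\sqrt n$.

We reduce general noise to lattice noise by an averaging device from Littlewood–Offord theory [7, 12]. Let $\xi'$ be an independent copy of $\xi$. Let $\Xi$ have the law of $|\xi-\xi'|/2\pi$ conditioned on a compact subinterval of $(0,\infty)$ of positive probability. Since $1-\cos2\pi y\ge8\|y\|^2$,
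$$1-|f(x)|^2\ge c\,E_\Xi\|x\Xi\|^2.\tag{7}$$
Consequently, with $r=r(N/n)$,
$$|\varphi(\theta\sqrt n|N)|\le\exp\big\{-cnE_\Xi\big(\|\theta\Xi r\|^2+\|\theta\Xi/r\|^2\big)\big\}.\tag{8}$$

Let $p\in\{1/2,1-\varepsilon\}$. Write $p=j/q$ in lowest terms and put $j'=q-j$. An integer triple $(N,a,b)$ is *resonant at $\tau$* if
$$|N-np|\le n\delta,\qquad|\tau r-a|\le\delta,\qquad|\tau/r-b|\le\delta.$$
Let $\rho_p(\tau)$ be the probability, under assignment probability $p$, that the count belongs to such a triple. Hoeffding's inequality gives
$$E\exp\{-cn(\|\tau r\|^2+\|\tau/r\|^2)\}\le\rho_p(\tau)+Ce^{-c\log^2n}.\tag{9}$$
Each value of the count has probability at most $C/\sqrt n$.

Throughout, $\tau$ exceeds a fixed positive constant. For a resonant triple, $a$ and $b$ are then positive and comparable to $\tau$. Put $y_\pm=ja\pm j'b$, so that $y_+^2-y_-^2=4jj'ab$. The identities $r\cdot r^{-1}=1$ and $rN=(n-N)/r$ give
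$$|ab-\tau^2|\le C\tau\delta,\qquad|(a+b)N-bn|\le n\delta,\qquad|y_-|\le C\tau\delta.\tag{10}$$
The third bound follows from the second, because $y_-=q\{(a+b)p-b\}$.

**Lemma 3.** *There is $c_0>0$ such that the following hold for $\tau\le c_0/\delta$. If $\rho_p(\tau)>0$, then $|\tau-k\sqrt{jj'}|\le C\delta$ for a positive integer $k$, and $\rho_p(\tau)\lessapprox1/k$. Moreover, $\rho_{1/2}(\tau)\rho_{1-\varepsilon}(\tau)=0$.*

*Proof.* For small $c_0$, (10) forces $y_-=0$ and $|ab-\tau^2|<1/2$. Thus $(a,b)=k(j',j)$, and the first bound in (10) locates $\tau$. The second bound leaves at most $1+Cn\delta/k$ values of $N$, so $\rho_p(\tau)\lessapprox1/k$.

If both probabilities were positive, the integer nearest to $\tau^2$ would be a square, by the case $p=1/2$. It would also equal $k^2jj'$ with $j/j'=(1-\varepsilon)/\varepsilon$. Then $\varepsilon$ would have square odds. ∎

**Lemma 4.** *Fix $A>0$. Let $c_0/\delta\le K\le n^A$ and $H=K/\sqrt n$. Then*
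$$\sup_{[K,2K]}\rho_p\lessapprox n^{-1/2}\big(\sqrt H+H/\sqrt n\big),\qquad\frac1K\int_K^{2K}\rho_p\lessapprox n^{-1},\tag{11}$$
$$\frac1K\int_K^{2K}\rho_p^S\lessapprox n^{-(S+1)/2}\big\{H^{(S-2)/2}+(H/\sqrt n)^{S-1}\big\}.\tag{12}$$

*Proof.* Note that $1\lessapprox H$. Put $v=qN-jn$. Then
$$(a+b)v=q\{(a+b)N-bn\}-ny_-=-ny_-+O(n\delta).\tag{13}$$
Each triple is resonant on a set of $\tau$ of length $O(\delta)$. It therefore contributes $\lessapprox n^{-1}$ to $\int\rho_p$.

Let $\rho^0$ be the contribution of triples with $v=0$. For these, (13) forces $y_-=0$, so there are $O(K)$ of them. Hence $\rho^0$ has mean $\lessapprox n^{-1}$ on $[K,2K]$. Also $\rho^0\le Cn^{-1/2}$. This part obeys all three bounds.

Split the remaining triples according to $B\le1+|y_-|<2B$, where $B\lessapprox H$ is a power of two. There are $O(\log n)$ classes. Let $\rho^B$ be the contribution of one class.

*Pointwise bound.* Fix $\tau\in[K,2K]$. By (10), $y_+^2-y_-^2$ lies in a fixed interval of length $\lessapprox H$. Since $y_+\asymp K$, there are $\lessapprox1+B^2/K$ choices of $y_+$. For each, $y_-^2$ lies in an interval of length $\lessapprox H$, which leaves $\lessapprox\min(B,H/B)$ choices of $y_-$. These determine $(a,b)$, and (10) then leaves $1+Cn\delta/K\lessapprox1$ choices of $N$. Thus
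$$\sup\rho^B\lessapprox n^{-1/2}\{\min(B,H/B)+B/\sqrt n\}.\tag{14}$$

*Mean bound.* By (13), the nonzero integer $(a+b)v$ takes $\lessapprox B\sqrt n$ values. Each is polynomially bounded in $n$, so it has $n^{o(1)}$ divisors. The pair $(a+b,v)$ determines $N$, and then determines $b$ by (10). There are therefore $\lessapprox B\sqrt n$ triples in the class, and
$$\frac1K\int_K^{2K}\rho^B\lessapprox\frac{B}{nH}.\tag{15}$$

Summing (14) and (15) over $B$ proves (11). For (12), multiply (15) by the $(S-1)$-th power of (14), and use
$$(B/H)\min(B,H/B)^{S-1}\le H^{(S-2)/2}.\qquad∎$$

### A.4 Proof of Theorem 2

**Reduction to independent batches.** In case (a), we may assume $\Delta>0$ by exchanging the arms. If $|Z_s|\le c\sqrt n$ for all $s$, with $c$ small, both policies choose $p_2=\dots=p_S=1-\varepsilon$. The complementary event has probability $O(n^{-(m+3)/2})$, by the Rosenthal and Markov inequalities. It has exponentially small variation under the Edgeworth scheme. We may therefore freeze the policy at these values in both $F_n$ and $F_{n,m}$.

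In case (b), $\varphi(t|N)=\varphi(t|n-N)$, and likewise for $\psi_m$. The conditional law of $T_s$ is then the same for $p_s=\varepsilon$ and $p_s=1-\varepsilon$, as is its Edgeworth counterpart. Freezing the policy changes neither $F_n$ nor $F_{n,m}$.

Now $\chi$ and $\chi_m$ are products over the batches. By (1), the range $|t|\le\eta\sqrt n$ contributes $O(n^{-(m+1)/2})$ to (2). For larger $|t|$, multiply (8) over the batches and apply Jensen's inequality to $\Xi$. Then average over the independent counts using (9), and substitute $\tau=|\theta|\Xi$, which preserves $d\theta/\theta$. For polynomially bounded $K$, this gives
$$\mathcal E_{n,m}\le Cn^{-(m+1)/2}+\frac{C}{K\sqrt n}+C\int_{c_0/\delta}^{K}\rho_{1/2}(\tau)\,\rho_{1-\varepsilon}(\tau)^{S-1}\frac{d\tau}{\tau}.\tag{16}$$
The part of the integral below $c_0/\delta$ vanishes by Lemma 3.

**The first bound.** Take $K=n^{3/2-1/S}$. On each dyadic interval, apply Hölder's inequality and (12), with $H\le n^{1-1/S}$. Both terms of (12) have exponent at most
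$$-\frac{S+1}{2}+\frac{(S-1)(S-2)}{2S}=-2+\frac1S.$$
This is also the exponent of $1/(K\sqrt n)$, which proves the first bound. It implies the second bound for $m=1$ and $m=2$.

**The second bound for $m\ge3$.** We use the theorem of Huxley and Sargos [8], in the form given in [13, Theorem 2.1].

> Let $k\ge3$ and $0<\delta'<1/4$. Let $Q$ be $C^k$ on an interval of length $L\ge4$ with integer endpoints, and suppose $\lambda\le|Q^{(k)}|\le C_0\lambda$ there. Then the number of integers $N$ in the interval with $\|Q(N)\|<\delta'$ is at most
> $$C(k,C_0)\Big\{L\lambda^{\frac2{k(k+1)}}+L\delta'^{\frac2{k(k-1)}}+(\delta'/\lambda)^{1/k}+1\Big\}.$$

We claim that
$$\rho_{1-\varepsilon}(\tau)\lessapprox n^{-1/\{m(m+1)\}}\qquad(c_0/\delta\le\tau\le n^{m/2}).\tag{17}$$
For $\tau\le n^{5/4}$, (11) gives the stronger bound $n^{-1/8+o(1)}$.

Otherwise write $\tau=n^\alpha$ and set $k=\max(3,\lceil\alpha+1/2\rceil)\le m$. A resonant count satisfies $\|Q(N)\|<3\delta$, where
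$$Q(N)=\tau(r+r^{-1})=2\tau\{1-(2N/n-1)^2\}^{-1/2}.$$
The power series of $(1-u^2)^{-1/2}$ has nonnegative coefficients, infinitely many of them positive. All its derivatives are therefore positive at $u=1-2\varepsilon$. Hence $Q^{(k)}\asymp\lambda:=n^{\alpha-k}$ on an interval of length $L\asymp n\delta$ that contains all resonant counts.

Our choice of $k$ gives $\lambda\le n^{-1/2}$ and $\delta/\lambda\lessapprox n^{5/4}$. The quoted theorem yields
$$\rho_{1-\varepsilon}(\tau)\lessapprox n^{-1/\{k(k+1)\}}+n^{5/12-1/2},$$
which proves (17).

Take $K=n^{m/2}$ in (16). By (17) and the mean bound in (11), the integral is
$$\lessapprox n^{-1-(S-1)/\{m(m+1)\}}.$$
If $S\ge m^3/2$, then $S-1>(m^3-m)/2$, so this is $o(n^{-(m+1)/2})$. ∎

### A.5 Proof of Theorem 3

Write $1-\varepsilon=j/q$ in lowest terms and put $j'=q-j$. Then $q\ge3$, and $\sqrt{jj'}$ is a quadratic irrational.

*Proof of (i).* Let $X$ be a sum of $N\asymp n$ noises, and let $I$ be an interval. Split $X=X'+X''$, where $X'$ has $l\le N/2$ terms. By the Berry–Esseen bound for $X''$, replacing $1_I(X)$ by $1_I(X'')$ costs at most $C(1+E|X'|)/\sqrt n$. Hence
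$$|E[e^{i\alpha X}1_I(X)]|\le|f(\alpha)|^l+C\sqrt{l/n}.$$
Take $l=\lceil\log^2n/(1-|f(\alpha)|^2)\rceil$ when this is at most $N/2$, and use the trivial bound otherwise. We get
$$\sup_I|E[e^{i\alpha X}1_I(X)]|\lessapprox\{1+n(1-|f(\alpha)|^2)\}^{-1/2}.\tag{18}$$

In (3), the event $A_{\mathbf p}$ does not involve the last batch and restricts $X_1$ to an interval. Apply (8) to the last batch, and (18) and (7) to $X_1$. Since $|\varphi(t|N)|=|\varphi(t|n-N)|$, we may use the probability $1-\varepsilon$ for the last batch.

The function $(x,y)\mapsto e^{-x}(1+y)^{-1/2}$ is convex. Jensen's inequality, (9), Lemma 1 and (2) with $L\asymp\sqrt n/\delta$ therefore give
$$\sup_\Delta\mathcal E_{n,1}\lessapprox n^{-1}+\int_c^{c_0/\delta}\rho_{1-\varepsilon}(\tau)\,\nu(\tau)\frac{d\tau}\tau,\qquad\nu(\tau)=E\min\Big\{1,\frac{\delta}{\|\tau r_1\|}\Big\}.$$
By Lemma 3, only $\tau=k\sqrt{jj'}+O(\delta)$ contributes. Up to a negligible error, we may restrict to $|N_1-n/2|\le n\delta$. Then $\tau r_1=k\sqrt{jj'}+O(k\delta)$.

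For $k\le c\delta^{-1/2}$, the inequality $\|k\sqrt{jj'}\|\ge c/k$ gives $\nu(\tau)\lessapprox k\delta$.

For larger $k$, the values $\tau r(N/n)$ are monotone in $N$, have spacing comparable to $k/n$, and cover an interval of bounded length. Hence
$$\nu(\tau)\lessapprox n^{-1/2}\Big(1+\sum_{l=1}^n\frac{n\delta}{kl}\Big)\lessapprox\frac1k.$$
The integral is therefore $\lessapprox\sum_k\delta k^{-2}\min(k\delta,1/k)\lessapprox n^{-1}$. ∎

*Proof of (ii).* Let $\sigma^2=(q-1)/q^2$, so that $\mathcal L=2\pi\sigma\mathbb Z$. Put $\theta=2\pi\sigma\sqrt{jj'}$. Direct substitution shows that $\theta\in\Lambda(\varepsilon)$, with
$$\omega_{1-\varepsilon}(\theta)=\omega:=e^{2\pi ij/q},\qquad\omega_\varepsilon(\theta)=\bar\omega\ne\omega.$$
Also $|f(\lambda\theta)|<1$ for every nonzero rational $\lambda$. We restrict to $n\equiv1\pmod q$, so that $\omega^n=\omega$.

Let $\chi^{(d)}$ be the characteristic function of $U$ at margin $d/\sqrt n$. For a smooth compactly supported function $\kappa$, define
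$$R_n(u)=\frac{i\theta\sqrt n}{2}\int\kappa(d)\,e^{i\theta\sqrt n\,d/2}\,\chi^{(d)}(\theta\sqrt n+u)\,\mathrm dd.$$
We show that $R_n$ has a nonzero limit for a suitable $\kappa$.

**Step 1: boundary terms.** We have $D_s\ge0$ exactly when $d\ge d_s$, where
$$d_s=-\sqrt n\Big(\frac{\sum_{k\le s}X_k}{\sum_{k\le s}N_k}-\frac{\sum_{k\le s}Y_k}{\sum_{k\le s}(n-N_k)}\Big).$$
In (3), the law $E^{\mathbf p}$ does not depend on $d$, and $A_{\mathbf p}$ restricts $d$ to an interval through $S-1$ constraints. Let $A_{\mathbf p,s}$ be the event that the value $d=d_s$ satisfies all constraints other than the $s$-th. Ties among the $d_s$ have probability tending to zero. Integration by parts in $d$ gives
$$R_n(u)=\sum_{\mathbf p}\sum_{s<S}\mp E^{\mathbf p}\big[\kappa(d_s)\,e^{iuU}\,1_{A_{\mathbf p,s}}\,e^{i\theta\sqrt n(U+d_s/2)}\big]+o(1),\tag{19}$$
with the minus sign when $p_{s+1}=1-\varepsilon$. The term containing $\kappa'$ is $O(n^{-1/2})$ by a second integration by parts. The same computation shows that $R_n$ is uniformly bounded.

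**Step 2: terms with $s\ge2$.** The coefficient of $X_1$ in $\theta\sqrt n(U+d_s/2)$ tends in probability to $\lambda\theta$, where
$$\lambda=1-\frac{1}{2(p_1+\dots+p_s)}$$
is a nonzero rational number. As in Lemma 2, approximate $\kappa(d_s)e^{iuU}1_{A_{\mathbf p,s}}$ by trigonometric polynomials in $(Z_1,\dots,Z_S)$. Given the counts, each resulting expectation factorizes and contains the factor $f(\lambda\theta+o_P(1))^{N_1}$. These terms therefore tend to zero.

**Step 3: terms with $s=1$.** Since $p_1=1/2$,
$$d_1=-\frac{nT_1}{\sqrt{N_1(n-N_1)}}=-2T_1+O_P(n^{-1}).$$
The oscillating factor of the first batch thus cancels in (19). Apply Lemma 2 to batches $S,\dots,2$ and the central limit theorem to batch 1. Then $R_n(u)\to R(u)$, where
$$R(u)=\sum_{\mathbf p}\mp E^{\mathbf p}\Big[\kappa(d_1^\circ)\,e^{iuU^\circ}\,1_{A^\circ_{\mathbf p,1}}\prod_{s\ge2}\omega_{p_s}(\theta)\,w_\theta(p_s,Z_s^\circ)\Big].$$
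This function is continuous in $u$.

Condition on $d_1^\circ=d$. For $s\ge2$, the variable $d_s^\circ$ equals $\lambda_sd$ plus a normal variable whose law does not depend on $d$, where
$$\lambda_s=\frac14\Big(\frac1{\sum_{k\le s}p_k}+\frac1{\sum_{k\le s}(1-p_k)}\Big)<1.$$
As $d\to\infty$, only the two paths with $p_3=\dots=p_S=1-\varepsilon$ survive. The conditional version of the sum defining $R(0)$ therefore tends to
$$(\bar\omega-\omega)\,\omega^{S-2}\,\{Ew_\theta(\varepsilon,Z^\circ)\}^{S-1}\ne0.$$
Choosing a nonzero $\kappa\ge0$ supported on sufficiently large values of $d$ makes $R(0)\ne0$.

**Step 4: conclusion.** Choose a smooth compactly supported $\kappa_1$ with $\int\kappa_1R\ne0$, and put $h(x)=\int e^{iux}\kappa_1(u)\,du$. Since $\chi_m$ has Gaussian decay, uniformly in the margin,
$$\int\kappa_1(u)\chi^{(d)}(\theta\sqrt n+u)\,du=\int e^{i\theta\sqrt nx}h(x)\,d(F_n-F_{n,m})(x)+O(e^{-cn}).$$
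By integration by parts, the last integral is $O(\sqrt n\sup_\Delta\mathcal E_{n,m})$. Hence
$$\Big|\int\kappa_1R_n\Big|\le Cn\sup_\Delta\mathcal E_{n,m}+o(1).$$
Along $n\equiv1\pmod q$, the left side tends to a positive limit. This proves (ii). ∎
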